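# Full Convergence and Last-Iterate Rates of a Spectral-Type Conjugate Gradient Method for Nonsmooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li applied a spectral-type Fletcher-Reeves method to inexact values of the Moreau-Yosida regularization $F$ of a convex function $f$. Assuming a bounded level set and tolerances with $\sum\sqrt{\varepsilon_k}<\infty$, Li proved that a subsequence of the gradients tends to zero. We obtain this conclusion whenever $f$ is bounded from below and $\varepsilon_k\to0$, and we show that $\sum\varepsilon_k<\infty$ gives $F(x_k)\to\inf f$ for every convex $f$. When the tolerances satisfy a computable relative accuracy test, we prove that the directions obey a uniform angle condition, although they are never restarted or truncated. If in addition a minimizer exists, the whole sequence converges to one, and both $F(x_k)-\min f$ and $\|\nabla F(x_k)\|$ are $o(1/k)$, with dimension-free $O(1/k)$ bounds of sharp order for this method.

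**Key words.** nonsmooth convex minimization, spectral-type conjugate gradient method, Moreau-Yosida regularization, angle condition, convergence rate

## 1 Introduction

We are concerned with the problem
$$\min_{x\in R^n} f(x),\tag{1.1}$$
where $f:R^n\to R$ is convex and possibly nondifferentiable. For $\lambda>0$, its Moreau-Yosida regularization
$$F(x)=\min_{z\in R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}\tag{1.2}$$
has the same infimum $f^*\ge-\infty$ and the same set $X^*$ of minimizers, and $g=\nabla F$ is Lipschitz continuous. Methods for smooth problems can therefore be applied to $F$, provided that they tolerate an error $\varepsilon_k$ in solving (1.2) at iteration $k$.

Li [11] did this for the spectral-type Fletcher-Reeves (SVFR) method of Lu et al. [12]. The main result there, Theorem 4.3, gives $\liminf\|g(x_k)\|=0$ if $f$ is bounded from below, a suitable level set is bounded, and $\sum\sqrt{\varepsilon_k}<\infty$. Other conjugate gradient methods for (1.2) are studied in [9, 17, 18, 19]. In the most recent of these papers, Jauny and Kumar [9] prove $g(x_k)\to0$ for a truncated spectral method, assuming a bounded level set and a relative condition on $\varepsilon_k$. They also obtain an R-linear rate for strongly convex $f$. In [9, 18] the formula for the direction is designed to keep its angle with the negative approximate gradient away from $\pi/2$.

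Directions of Fletcher-Reeves type have no such built-in bound. As Powell [14] observed, the classical method may *jam*, taking many short steps almost orthogonal to the gradient. For smooth problems, Mohammad et al. [13] prevent this by restarts and reach $\|g\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations without convexity. Das Gupta et al. [2] bound the unrestarted Fletcher-Reeves method under strong convexity and exact line search. Karimi and Vavasis [10] attain the optimal order for smooth convex functions by switching to accelerated gradient steps.

In this paper we keep the direction and the line search of [11] and prove the following. No level set is assumed to be bounded.

1. If $f^*>-\infty$ and $\varepsilon_k\to0$, then $\liminf\|g(x_k)\|=0$. If $\sum\varepsilon_k<\infty$, then $F(x_k)\to f^*$, and $g(x_k)\to0$ when $f^*>-\infty$ (Theorem 4.1).
2. Under a relative accuracy test on $\varepsilon_k$, the method cannot jam. It satisfies an angle condition whose constant depends only on $\lambda$ and the line search parameters (Theorem 5.1).
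3. Under this test, if $X^*\neq\emptyset$, then $x_k$ converges to a minimizer and
$$F(x_k)-f^*\le \frac{C\operatorname{dist}(x_0,X^*)^2}{k},\qquad \|g(x_k)\|\le\frac{C\operatorname{dist}(x_0,X^*)}{k}.$$
Both quantities are $o(1/k)$, and local quadratic growth gives linear convergence (Theorem 5.5).

The first statement contains the theorem of [11]. The test in the other two is more restrictive than the tolerance condition of [11], but it can always be enforced. An example shows that the condition of [11] alone permits no such bounds.

The orders in the third statement are those of the exact proximal point method with a fixed parameter [5]. Accelerated methods [6, 10] are faster, but they are different algorithms. To our knowledge, the second and third statements have not been obtained before for an unrestarted, untruncated method of Fletcher-Reeves type on general convex functions, even with exact gradients.

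Section 2 collects the facts we need about $F$. Section 3 describes the algorithm and analyzes one iteration. Section 4 treats global convergence, Section 5 treats the iterates and the rates, and Section 6 concludes.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $r^+=\max\{r,0\}$, and $L=1/\lambda$.

## 2 Preliminaries

Let $p(x)$ be the minimizer in (1.2). The following facts are standard [7, 8].

**Properties**

1. $F$ is convex and differentiable, $g(x)=L(x-p(x))\in\partial f(p(x))$, and $g$ is $L$-Lipschitz.
2. For all $x,y$,
$$\frac1{2L}\|g(y)-g(x)\|^2\le F(y)-F(x)-\langle g(x),y-x\rangle\le\frac L2\|y-x\|^2.\tag{2.1}$$
In particular, $\|g(x)\|^2\le2L(F(x)-f^*)$.

Given $\varepsilon>0$, let $p^a(x,\varepsilon)$ be any point such that
$$F^a(x,\varepsilon):=f(p^a(x,\varepsilon))+\frac L2\|p^a(x,\varepsilon)-x\|^2\le F(x)+\varepsilon,$$
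and put $g^a(x,\varepsilon)=L(x-p^a(x,\varepsilon))$.

**Proposition 2.1** (Fukushima and Qi [3]) *We have*
$$F(x)\le F^a(x,\varepsilon)\le F(x)+\varepsilon,\qquad \|g^a(x,\varepsilon)-g(x)\|\le\sqrt{2L\varepsilon}.$$

## 3 Description of the SVFR Type Algorithm

Write
$$F_k=F(x_k),\quad g_k=g(x_k),\quad h_k=g^a(x_k,\varepsilon_k),\quad \delta_k=\sqrt{2L\varepsilon_k},$$
so that $\|h_k-g_k\|\le\delta_k$. The direction of [11, 12] is $d_0=-h_0$ and, for $k\ge1$,
$$d_k=-\theta_kh_k+\beta_kd_{k-1},\tag{3.1}$$
where
$$\beta_k=\frac{\|h_k\|\,|\langle h_{k-1},h_k\rangle|}{\|h_{k-1}\|^3},\qquad \theta_k=\frac{|\langle d_{k-1},h_k\rangle|-\langle d_{k-1},h_{k-1}\rangle}{\|h_{k-1}\|^2}.$$

**Algorithm 1** (Li [11])

**Step 0** Fix $\sigma_1,\rho\in(0,1)$, $\sigma_2>0$, $x_0\in R^n$ and $\varepsilon_0>0$. Put $k=0$.

**Step 1** Find $p^a(x_k,\varepsilon_k)$, and form $h_k$ and $d_k$.

**Step 2** Pick $\varepsilon_{k+1}\in(0,\varepsilon_k)$. Take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with
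$$F^a(x_k+\alpha_kd_k,\varepsilon_{k+1})\le F^a(x_k,\varepsilon_k)+\sigma_1\alpha_k\langle h_k,d_k\rangle-\sigma_2\alpha_k^2\|d_k\|^2+\varepsilon_k.\tag{3.2}$$
Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

The search is finite because $F$ is continuous and $\varepsilon_{k+1}<\varepsilon_k$. Formula (3.1) requires nonzero approximate gradients. As in [11], all statements concern infinite runs, so $h_k\ne0$ for all $k$.

From now on, a *constant* is a positive number depending only on $\lambda,\sigma_1,\sigma_2,\rho$. The letters $c$ and $C$ denote constants that may change from line to line.

Let
$$s_k=-\langle h_k,d_k\rangle,\qquad u_k=\frac{d_k}{s_k},\qquad e_k=-\frac{h_k}{\|h_k\|},\qquad v_k=\frac{d_k}{\|d_k\|},$$
and, for $k\ge1$, let $\chi_k=|\langle e_k,e_{k-1}\rangle|$ and $r_k=-\langle h_k,u_{k-1}\rangle$. The first assertion below is Lemma 3.1 of [11].

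**Lemma 3.1** *We have $s_k\ge\|h_k\|^2$. For $k\ge1$,*
$$u_k=q_ku_{k-1}+a_k\frac{e_k}{\|h_k\|},\quad\text{where}\quad 0\le q_k\le\frac{\chi_k}{1+r_k^+},\quad \frac12\le a_k\le1+|r_k|.\tag{3.3}$$

**Proof.** Clearly $s_0=\|h_0\|^2$. If $s_{k-1}\ge\|h_{k-1}\|^2$, then (3.1) reads
$$d_k=\frac{s_{k-1}\|h_k\|^2}{\|h_{k-1}\|^2}\Big(\chi_ku_{k-1}+(1+|r_k|)\frac{e_k}{\|h_k\|}\Big).$$
Taking the inner product with $-h_k$ gives
$$\frac{s_k}{\|h_k\|^2}=D_k\frac{s_{k-1}}{\|h_{k-1}\|^2},\qquad D_k=1+|r_k|+\chi_kr_k.\tag{3.4}$$
Since $1+r_k^+\le D_k\le2(1+|r_k|)$, the claims follow with $q_k=\chi_k/D_k$ and $a_k=(1+|r_k|)/D_k$. □

We set $a_0=1$. Let $\psi_k\in[0,\pi/2)$ be the angle between $v_k$ and $e_k$, and define
$$\ell_k=\frac{s_k}{\|d_k\|}=\frac1{\|u_k\|}=\|h_k\|\cos\psi_k,\qquad W_k=\frac{\sin\psi_k}{\ell_k},\qquad t_k=\|x_{k+1}-x_k\|.$$
The components of $u_k$ parallel and orthogonal to $h_k$ have lengths $1/\|h_k\|$ and $W_k$. Together with (3.3), this gives
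$$\frac1{\ell_k}\le W_k+\frac1{\|h_k\|},\qquad W_{k+1}\le\frac{q_{k+1}}{\ell_k}\le\frac1{\ell_k}.\tag{3.5}$$

Fix the constants
$$b=\min\Big\{1,\frac{\rho(1-\sigma_1)}{2\sigma_2+L}\Big\},\qquad \kappa=\min\Big\{\frac{1-\sigma_1}2,\ \frac{\sigma_1}8,\ \sqrt{\frac{\sigma_1bL}2}\Big\}.$$

**Lemma 3.2** *There is a constant $B\ge1$ such that, for all $k$,*
$$F_k-F_{k+1}\ge\sigma_1\ell_kt_k+\sigma_2t_k^2-2\varepsilon_k,\tag{3.6}$$
$$\max\{t_k,\|h_{k+1}-h_k\|\}\le B(\ell_k+\delta_k).\tag{3.7}$$
*If $\delta_k\le\kappa\ell_k$, then*
$$b\ell_k\le t_k\le2B\ell_k,\qquad F_k-F_{k+1}\ge\frac{\sigma_1}2\ell_kt_k\ge c\ell_k^2.\tag{3.8}$$

**Proof.** Inequality (3.6) follows from (3.2) and Proposition 2.1. By convexity, $F_k-F_{k+1}\le(\ell_k+\delta_k)t_k$. Hence
$$\sigma_2t_k^2\le(\ell_k+\delta_k)t_k+\delta_k^2/L,$$
so $t_k\le C(\ell_k+\delta_k)$. Since $\|h_{k+1}-h_k\|\le Lt_k+2\delta_k$, we obtain (3.7).

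Now let $\delta_k\le\kappa\ell_k$. If $\alpha_k=1$, then $t_k=\|d_k\|\ge\|h_k\|\ge\ell_k$. Otherwise the step of length $t=t_k/\rho$ was rejected. Its function value was computed with a tolerance below $\varepsilon_k$, so Proposition 2.1 and (2.1) give
$$-\sigma_1\ell_kt-\sigma_2t^2<F(x_k+tv_k)-F_k\le-(\ell_k-\delta_k)t+\frac L2t^2.$$
Thus $t>(1-\sigma_1)\ell_k/(2\sigma_2+L)$. In both cases $t_k\ge b\ell_k$. Finally, $2\varepsilon_k\le\kappa^2\ell_k^2/L\le\sigma_1\ell_kt_k/2$, and (3.8) follows from (3.6) and (3.7). □

Put $\omega=\min\{1/(4B),\sigma_1/64\}$, and call the index $k$ *jammed* if $\cos\psi_k\le\omega$. For such an index define
$$\hat e_k=\frac{e_k-\cos\psi_k\,v_k}{\sin\psi_k},\qquad \zeta_k=\|e_{k+1}-\hat e_k\|.$$
The unit vector $\hat e_k$ is the normalized projection of $e_k$ onto the hyperplane orthogonal to $d_k$. The next lemma shows the effect of the factor $\chi_k$, which distinguishes $\beta_k$ from the Fletcher-Reeves parameter.

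**Lemma 3.3** *Suppose that $\delta_k\le\omega\|h_k\|$. If $k$ is jammed, then*
$$W_{k+1}\le(1-\zeta_k^2/2)W_k.\tag{3.9}$$
*Whether or not $k$ is jammed,*
$$W_{k+1}\le\max\Big\{W_k,\frac1{\omega\|h_k\|}\Big\}.\tag{3.10}$$

**Proof.** Let $k$ be jammed. By (3.7), $\|h_{k+1}-h_k\|\le\|h_k\|/2$. Hence $\|h_{k+1}\|\ge\|h_k\|/2$ and $\chi_{k+1}=\langle e_{k+1},e_k\rangle\ge\sqrt3/2$. Set
$$X=\langle e_{k+1},e_k-\cos\psi_k\,v_k\rangle=(1-\zeta_k^2/2)\sin\psi_k.$$
Since $\cos\psi_k\le1/4$, we have $X\ge\sqrt3/2-1/4\ge2\cos^2\psi_k$. Also
$$\langle e_{k+1},v_k\rangle=\frac{r_{k+1}\ell_k}{\|h_{k+1}\|}\le2r_{k+1}^+\cos\psi_k.$$
Therefore
$$\chi_{k+1}=X+\cos\psi_k\langle e_{k+1},v_k\rangle\le X(1+r_{k+1}^+).$$
By (3.3), $q_{k+1}\le X$, and (3.5) gives (3.9).

If $k$ is not jammed, then $W_{k+1}\le1/\ell_k\le1/(\omega\|h_k\|)$. □

## 4 Global Convergence

In this section the tolerances need not be related to the iterates.

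**Theorem 4.1** *Let $f$ be convex and let $\{x_k\}$ be generated by Algorithm 1.*

(i) *If $f^*>-\infty$ and $\varepsilon_k\to0$, then $\liminf\|g_k\|=0$.*

(ii) *If $\sum\varepsilon_k<\infty$, then $F_k\to f^*$ and $f(p^a(x_k,\varepsilon_k))\to f^*$. If also $f^*>-\infty$, then $g_k\to0$.*

**Proof.** (i) Suppose that $\liminf\|g_k\|>0$. Then $\liminf\|h_k\|>0$, and $\delta_k\le\omega\|h_k\|$ for large $k$. By (3.10), $\{W_k\}$ is bounded, so (3.5) gives $\liminf\ell_k>0$. Thus $\delta_k\le\kappa\ell_k$ for large $k$. Now (3.8) gives $F_k\to-\infty$, a contradiction.

(ii) By (3.6), $F_k+2\sum_{i\ge k}\varepsilon_i$ is nonincreasing, so $F_k$ has a limit $F_\infty\ge f^*$. Suppose that $F_\infty>f^*$, and choose $z$ with $F(z)<F_\infty$.

Summing (3.6) gives $\sum t_k^2<\infty$, whence $\|x_k-z\|=O(\sqrt k)$. Since $F_k-F(z)\le\|g_k\|\|x_k-z\|$, we get $1/\|g_k\|=O(\sqrt k)$. The sequence $\{\varepsilon_k\}$ is decreasing and summable, so $k\varepsilon_k\to0$, that is, $\delta_k=o(1/\sqrt k)$.

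It follows that $1/\|h_k\|=O(\sqrt k)$ and that $\delta_k\le\omega\|h_k\|$ for large $k$. By (3.10) and (3.5), $W_k$ and $1/\ell_k$ are $O(\sqrt k)$. Consequently $\sum\ell_k^2=\infty$, and $\delta_k\le\kappa\ell_k$ for large $k$. Then (3.8) gives $F_\infty=-\infty$, a contradiction.

The other assertions follow from $f^*\le f(p^a(x_k,\varepsilon_k))\le F_k+\varepsilon_k$ and Property 2. □

**Example 4.2** Part (i) fails for every tolerance sequence with $\inf\varepsilon_k>0$. Take $f(x)=x^2$ on $R$ and $x_0=3\eta$. For small $\eta>0$, the choice $p^a(x,\varepsilon_k)=x-\lambda\eta4^{-k}$ is admissible for all $k$ and all $|x|\le3\eta$, because it gives $F^a=O(\eta^2)$. Then $h_k=\eta4^{-k}$ and $D_k=3/2$, so $d_k=-\eta(3/8)^k$ by (3.4). Hence $\eta\le x_k\le3\eta$ for all $k$.

## 5 Convergence of the Iterates and Rates

We now tie the tolerance to the computable quantity $\ell_k=-\langle h_k,d_k\rangle/\|d_k\|$.

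**Assumption A** For all $k$ we have $\delta_k\le\kappa_k\ell_k$, where $\kappa_k>0$ and $\sum_{k\ge0}\kappa_k^2\le\kappa^2$.

One may take $\kappa_k=\kappa/(k+2)$. The test resembles criterion (B) of Rockafellar [15], with square summable relative errors in place of summable ones. It is enforced by inserting the following step after Step 1.

**Step 1′** If $h_k=0$ or $\delta_k>\kappa_k\ell_k$, halve $\varepsilon_k$ and repeat Step 1.

If $g_k\neq0$, this loop ends. Indeed, $h_k\to g_k$ as the tolerance tends to zero, and then $\ell_k$ stays away from zero by (3.5). If $g_k=0$, then $x_k$ solves (1.1). When Step 1′ is used, $\varepsilon_k$ means the final value. All preceding proofs remain valid, since the tolerances still decrease and the trial values at iteration $k$ still have a tolerance below $\varepsilon_k$.

If $\delta_k\le\kappa\ell_k$ for all $k$, as is the case under Assumption A, then (3.8) holds for all $k$, $\{F_k\}$ is strictly decreasing, and
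$$\tfrac12\|h_k\|\le\|g_k\|\le2\|h_k\|,\qquad \|h_{k+1}\|\le\|h_k\|+2B\ell_k\le C\|h_k\|.\tag{5.1}$$
By (3.8) and convexity,
$$c\sum_{i=j}^{j+N-1}\ell_i^2\le F_j-F_{j+N}\le\|g_j\|\sum_{i=j}^{j+N-1}t_i\le C\|h_j\|\Big(N\sum_{i=j}^{j+N-1}\ell_i^2\Big)^{1/2}.$$
Therefore
$$\sum_{i=j}^{j+N-1}\ell_i^2\le CN\|h_j\|^2\qquad(j\ge0,\ N\ge1).\tag{5.2}$$

The central result is the following angle condition. In a long run of jammed indices, (3.9) forces the negative gradient to keep turning away from the search direction. Convexity, on the other hand, confines the negative gradients to a half-space. We show that these two facts are incompatible.

**Theorem 5.1** *Suppose that $\delta_k\le\kappa\ell_k$ for all $k$. Then there is a constant $c$ such that*
$$-\langle h_k,d_k\rangle\ge c\|h_k\|\|d_k\|\quad\text{for all }k.$$

**Proof.** By (3.5) and (5.1),
$$\frac1{\cos\psi_{k+1}}\le1+\frac{\|h_{k+1}\|}{\ell_k}\le\frac1{\cos\psi_k}+1+2B.\tag{5.3}$$
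The initial index is not jammed. It therefore suffices to bound the length of every run of consecutive jammed indices by a constant.

Let $j-1$ be not jammed and let $j,\dots,j+2N$ be jammed. We must show that $N\le C$, so we may suppose that $N$ exceeds any given constant. Shift the indices so that $j=0$, and write $\ell=\ell_0$. By (5.3), $\|h_0\|\le C\ell$.

*Step 1: estimates along the run.* By (3.9), $W_i=\sin\psi_i/\ell_i$ is nonincreasing along the run, and $\sin\psi_i\ge3/4$. Hence
$$\ell_p\ge\tfrac34\ell_i\qquad(0\le i\le p\le2N).\tag{5.4}$$
For $i\le N$, (5.4) and (5.2) give $\frac9{16}N\ell_i^2\le\sum_{p=N}^{2N-1}\ell_p^2\le CN\ell^2$. Thus
$$\tfrac34\ell\le\ell_i\le C\ell\qquad(0\le i\le N).\tag{5.5}$$
In particular $W_N\ge cW_0$, and (3.9) yields
$$\sum_{i=0}^{N-1}\zeta_i^2\le2\log\frac{W_0}{W_N}\le C.\tag{5.6}$$
By (2.1), $F_i\le F_0$, (3.8) and (5.5), for $i\le N$ we have
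$$\|g_i-g_0\|^2\le2L\|g_0\|\|x_i-x_0\|\le Ci\ell^2.$$
It follows that
$$\|h_i\|\le C\ell\sqrt{i+1},\qquad \cos\psi_i\ge\frac c{\sqrt{i+1}}\qquad(0\le i\le N).\tag{5.7}$$

*Step 2: a common descent direction.* Put
$$m=\lfloor\sqrt N\rfloor,\qquad P=\sum_{p=m}^{N-1}t_p,\qquad \xi=\frac{x_N-x_m}P.$$
Then $\|\xi\|\le1$ and $P\ge cN\ell$. Let $0\le i\le m$. By (3.8) and (5.4),
$$F_i-F_N\ge F_m-F_N\ge\tfrac38\sigma_1\ell_iP.$$
Convexity, (5.5) and (5.7) then give
$$-\langle g_i,x_N-x_m\rangle\ge F_i-F_N-\|g_i\|\|x_m-x_i\|\ge\tfrac38\sigma_1\ell_iP-CN^{3/4}\ell^2.$$
Divide by $P$ and use $\delta_i\le\sigma_1\ell_i/8$. For $N$ larger than a constant we obtain
$$-\langle h_i,\xi\rangle\ge(\sigma_1/4-CN^{-1/4})\ell_i\ge\sigma_1\ell_i/8.$$
With $\sigma=\sigma_1/16$, this shows that
$$2\sigma\cos\psi_i\le\langle e_i,\xi\rangle\le1\qquad(0\le i\le m).\tag{5.8}$$

*Step 3: the search directions acquire a component along $\xi$.* By (3.3) and (5.8),
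$$\langle u_i,\xi\rangle\ge q_i\langle u_{i-1},\xi\rangle+\frac{\sigma\cos^2\psi_i}{\ell_i}\qquad(1\le i\le m).\tag{5.9}$$
Initially $\langle u_0,\xi\rangle\ge-1/\ell$. Since $0\le q_i\le1$, (5.5), (5.7) and (5.9) show that this inner product increases by at least $c/((i+1)\ell)$ at step $i$ as long as it is negative. Once nonnegative, it remains so. The harmonic series diverges, so there is a constant $m_0$ with $\langle u_i,\xi\rangle\ge0$ for $m_0\le i\le m$.

By (3.5), $\ell_iq_i/\ell_{i-1}\ge\sin\psi_i\ge\sin^2\psi_i$. Multiplying (5.9) by $\ell_i$ and using $v_i=\ell_iu_i$, we find
$$\sigma-\langle v_i,\xi\rangle\le\sin^2\psi_i\,\big(\sigma-\langle v_{i-1},\xi\rangle\big)\qquad(m_0<i\le m).$$
Hence, by (5.7),
$$\sigma-\langle v_i,\xi\rangle\le\sigma\exp\Big(-c\sum_{p=m_0+1}^i\frac1{p+1}\Big).$$
So there is a constant $m_1$ such that
$$\langle v_i,\xi\rangle\ge\sigma/2\qquad(m_1\le i\le m).\tag{5.10}$$

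*Step 4: the run must end.* At a jammed index, $1\le1/\sin\psi_i\le1+\cos^2\psi_i$ and $\cos\psi_i\le\sigma/4$. For $m_1\le i<m$, (5.8) and (5.10) therefore give
$$\begin{aligned}\langle e_{i+1},\xi\rangle&\le\frac{\langle e_i,\xi\rangle-\cos\psi_i\langle v_i,\xi\rangle}{\sin\psi_i}+\zeta_i\\&\le\langle e_i,\xi\rangle+\cos^2\psi_i-\frac\sigma2\cos\psi_i+\zeta_i\\&\le\langle e_i,\xi\rangle-\frac\sigma4\cos\psi_i+\zeta_i.\end{aligned}$$
Sum over $p\le i<2p$, where $m_1\le p\le m/2$. By (5.7), (5.8) and the Cauchy-Schwarz inequality,
$$c\sqrt p\le1+\sqrt p\,\Big(\sum_{i=p}^{2p-1}\zeta_i^2\Big)^{1/2}.$$
Thus there is a constant $m_2$ such that $\sum_{i=p}^{2p-1}\zeta_i^2\ge c$ whenever $m_2\le p\le m/2$. By (5.6), at most $C$ of the disjoint blocks $[m_2,2m_2),[2m_2,4m_2),\dots$ fit into $[0,m]$. Hence $m\le C$, and so $N\le C$. □

In Lemmas 5.2–5.4, Assumption A is in force. By Theorem 5.1, (3.8) and (5.1), the quantities $\ell_k$, $t_k$, $\|h_k\|$ and $\|g_k\|$ agree up to constant factors. In particular,
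$$F_k-F_{k+1}\ge c\|h_k\|^2,\qquad \sum_{i=j}^{j+N-1}\|h_i\|^2\le CN\|h_j\|^2.\tag{5.11}$$
Also $a_k\le1+\|h_k\|/\ell_{k-1}\le C$ for $k\ge1$.

To control the iterates, we next show that old directions are forgotten quickly. Put $\tau_k=t_k\ell_k$, so that $x_{k+1}=x_k+\tau_ku_k$. Define
$$Q_{j,k}=\prod_{i=j+1}^kq_i\quad(Q_{j,j}=1),\qquad T_j=\sum_{k\ge j}Q_{j,k}\tau_k.$$

**Lemma 5.2** *For all $j$, we have $c\|h_j\|^2\le T_j\le C\|h_j\|^2$.*

**Proof.** The lower bound holds because $T_j\ge\tau_j$. For the upper bound, we claim that there is a constant $N_0$ such that every $j$ has an index $k\in(j,j+N_0]$ with
$$Q_{j,k}\|h_k\|^2\le\tfrac12\|h_j\|^2.\tag{5.12}$$

Shift the indices so that $j=0$, put $H=\|h_0\|$, and suppose that (5.12) fails for $1\le k\le2N$. Then $\|h_k\|\ge H/\sqrt2$ for $0\le k\le2N$. By (5.11), some $p\in[N,2N]$ has $\|h_p\|\le CH$. Hence $Q_{0,N}\ge Q_{0,p}\ge c$, which gives $\sum_{i=1}^N(1-q_i)\le C$. Therefore
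$$\sum_{i=0}^{N-1}\Big(1-q_{i+1}+\kappa_i^2+\frac{\|h_i\|^2}{NH^2}\Big)\le C.$$
Choose $i<N$ whose summand is at most $C/N$. Then
$$1-q_{i+1}\le\frac CN,\qquad \|h_i\|,\|h_{i+1}\|\le CH,\qquad \delta_{i+1}\le\delta_i\le\frac{CH}{\sqrt N}.\tag{5.13}$$

Let $\xi=(x_{2N}-x_i)/(NH)$. By (5.11) and the Cauchy-Schwarz inequality, $\|\xi\|\le C$. For $p\in\{i,i+1\}$, convexity gives
$$-\langle g_p,x_{2N}-x_i\rangle\ge F_N-F_{2N}-\|g_p\|t_i\ge(cN-C)H^2.$$
If $N$ exceeds a suitable constant, (5.13) now shows that $\langle e_p,\xi\rangle\ge c$ for both values of $p$. Thus $\|e_i+e_{i+1}\|\ge c$. On the other hand,
$$\|e_i+e_{i+1}\|^2\|e_i-e_{i+1}\|^2=4(1-\chi_{i+1}^2)\le8(1-q_{i+1})\le C/N.$$
So $\|e_i-e_{i+1}\|\le C/\sqrt N$. By Theorem 5.1, for $N$ larger than a constant,
$$r_{i+1}=\frac{\|h_{i+1}\|}{\ell_i}\langle e_{i+1},v_i\rangle\ge\frac{\|h_{i+1}\|}{\ell_i}\Big(\cos\psi_i-\frac C{\sqrt N}\Big)\ge c.$$
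Then $q_{i+1}\le1/(1+c)$ by (3.3). This contradicts (5.13) once $N$ exceeds a constant, and the claim follows.

Applying the claim repeatedly gives indices $j=j_0<j_1<\cdots$ with gaps at most $N_0$ and $Q_{j,j_p}\|h_{j_p}\|^2\le2^{-p}\|h_j\|^2$. By (5.1), $Q_{j,k}\tau_k\le C2^{-p}\|h_j\|^2$ for $j_p\le k<j_{p+1}$. Summation completes the proof. □

We can now remove the momentum by a change of variables. Auxiliary sequences of this kind are familiar for the heavy-ball method; see, e.g., [4]. Here the coefficients depend on the future of the run. Put
$$y_0=x_0,\qquad y_{k+1}=x_k+T_ku_k,\qquad \gamma_k=\frac{a_kT_k}{\|h_k\|^2}.$$

**Lemma 5.3** *For all $k$,*
$$y_{k+1}=y_k-\gamma_kh_k,\qquad c\le\gamma_k\le C,\qquad \|y_k-x_k\|\le C\|h_k\|.\tag{5.14}$$
*Moreover, for all $z,z'\in R^n$,*
$$\begin{aligned}\|y_{k+1}-z'\|^2-\|y_k-z'\|^2\le{}&2\gamma_k(F(z)-F_k)\\&+C\big(\|h_k\|^2+\delta_k\|x_k-z\|+\|h_k\|\|z-z'\|\big).\end{aligned}\tag{5.15}$$

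**Proof.** For $k\ge1$ we have $T_{k-1}=\tau_{k-1}+q_kT_k$, so $y_k=x_k+q_kT_ku_{k-1}$. By (3.3),
$$y_{k+1}-y_k=T_k(u_k-q_ku_{k-1})=-\gamma_kh_k.$$
For $k=0$, the identity $y_1-y_0=-\gamma_0h_0$ is immediate. Lemma 5.2 gives the bounds on $\gamma_k$, and also $\|y_{k+1}-x_k\|=T_k/\ell_k\le C\|h_k\|$. This proves (5.14).

The left side of (5.15) equals $2\gamma_k\langle h_k,z'-y_k\rangle+\gamma_k^2\|h_k\|^2$. Write
$$\langle h_k,z'-y_k\rangle=\langle g_k,z-x_k\rangle+\langle h_k-g_k,z-x_k\rangle+\langle h_k,z'-z\rangle+\langle h_k,x_k-y_k\rangle.$$
Convexity bounds the first term by $F(z)-F_k$. The other terms are bounded by the Cauchy-Schwarz inequality and (5.14). □

The next lemma passes from function values to the last gradient, although $\|g_k\|$ need not be monotone. The idea of using iterates as comparison points comes from last-iterate analyses such as that of Shamir and Zhang [16]. We use both endpoints of an interval.

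**Lemma 5.4** *For $0\le j\le k$,*
$$(k+1-j)\|g_k\|^2\le C(F_j-F_{k+1}).$$

**Proof.** Fix $k$. For $j\le k$ put $N=k+1-j$ and
$$\phi_j=F_j-F_{k+1}>0,\qquad \Gamma_j=\sum_{i=j}^k\gamma_i,\qquad I_j=\sum_{i=j}^k\gamma_i\phi_i.$$
Then $cN\le\Gamma_j\le CN$. By (5.11), Assumption A and the Cauchy-Schwarz inequality,
$$\sum_{i=j}^k\|h_i\|^2\le C\phi_j,\qquad \sum_{i=j}^k\|h_i\|\le C\sqrt{N\phi_j},\qquad \sum_{i=j}^k\delta_i\le C\sqrt{\phi_j}.$$
Thus the points $x_j,\dots,x_{k+1}$ lie within $C\sqrt{N\phi_j}$ of each other. By (5.14) and (5.1), both $\|y_j-x_j\|$ and $\|y_{k+1}-x_{k+1}\|$ are at most $C\sqrt{\phi_j}$.

Sum (5.15) over the indices $j,\dots,k$, first with $(z,z')=(x_j,y_j)$ and then with $(z,z')=(x_{k+1},y_{k+1})$. This gives
$$\|y_{k+1}-y_j\|^2\le2(\Gamma_j\phi_j-I_j)+C\sqrt N\phi_j,$$
$$-\|y_{k+1}-y_j\|^2\le-2I_j+C\sqrt N\phi_j.$$
Adding, we obtain $2I_j\le(\Gamma_j+C\sqrt{\Gamma_j})\phi_j$. For $j<k$, it follows that
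$$\log\frac{I_j}{I_{j+1}}\ge\frac{\gamma_j\phi_j}{I_j}\ge\frac{2\gamma_j}{\Gamma_j+C\sqrt{\Gamma_j}}\ge\frac{2\gamma_j}{\Gamma_j}-\frac C{(k-j)^{3/2}}.$$
Also
$$\log\frac{\Gamma_j}{\Gamma_{j+1}}\le\frac{\gamma_j}{\Gamma_{j+1}}\le\frac{\gamma_j}{\Gamma_j}+\frac C{(k-j)^2}.$$
The error terms are summable, so
$$\frac{I_j}{\Gamma_j^2}\ge c\,\frac{I_k}{\Gamma_k^2}=c\,\frac{\phi_k}{\gamma_k}\qquad(j\le k).$$
Since $I_j\le\Gamma_j\phi_j$ and $\phi_k\ge c\|g_k\|^2$, we conclude that $\phi_j\ge cN\|g_k\|^2$. □

**Theorem 5.5** *Let $f$ be convex and let $\{x_k\}$ be generated by Algorithm 1, with or without Step 1′. Suppose that Assumption A holds.*

(i) *$F_k$ decreases to $f^*$. If $f^*>-\infty$, then $\|g_k\|=o(1/\sqrt k)$. If $X^*=\emptyset$, then $\|x_k\|\to\infty$.*

(ii) *If $X^*\ne\emptyset$, then $x_k$ converges to some $x^*\in X^*$. With $R_0=\operatorname{dist}(x_0,X^*)$, for all $k\ge1$,*
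$$F_k-f^*\le\frac{CR_0^2}k,\qquad f(p^a(x_k,\varepsilon_k))-f^*\le\frac{CR_0^2}k,\qquad \|g_k\|\le\frac{CR_0}k,\tag{5.16}$$
*where $C$ depends only on $\lambda,\sigma_1,\sigma_2,\rho$. Each of the three left sides is $o(1/k)$.*

(iii) *Suppose in addition that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ near $x^*$, for some $\mu>0$. Then $F_k\to f^*$ Q-linearly and $x_k\to x^*$ R-linearly.*

**Proof.** (i) If $F_k\to-\infty$, then $f^*=-\infty$. Otherwise (3.8) gives $\sum\ell_k^2<\infty$, so $\sum\varepsilon_k<\infty$ and Theorem 4.1 applies. In either case $F_k\to f^*$. Every accumulation point is therefore a minimizer, which proves the assertion for $X^*=\emptyset$.

If $f^*>-\infty$, put $\Delta_k=F_k-f^*>0$. Lemma 5.4 gives
$$\|g_k\|^2\le C\Delta_{\lceil k/2\rceil}/k\qquad(k\ge1),\tag{5.17}$$
so $k\|g_k\|^2\to0$.

(ii) Let $z\in X^*$ and $R_z=\|x_0-z\|$. Since $\Delta_0\le LR_z^2/2$, (5.11) and Assumption A give
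$$\sum_k\|h_k\|^2\le CR_z^2,\qquad \sum_k\delta_k\le CR_z.$$
Taking $z'=z$ in (5.15) and using (5.14), we get
$$\|y_{k+1}-z\|^2\le\|y_k-z\|^2+C\|h_k\|^2+C\delta_k\|y_k-z\|.\tag{5.18}$$
Hence $Y_k=\max_{i\le k}\|y_i-z\|$ satisfies $Y_k^2\le CR_z^2+CR_zY_k$. It follows that $Y_k\le CR_z$, and therefore $\|x_k-z\|\le CR_z$.

The last two terms in (5.18) are thus summable, so $\|y_k-z\|$ converges for every $z\in X^*$. The bounded sequence $\{x_k\}$ has an accumulation point $x^*$, which lies in $X^*$ by (i). Since $y_k-x_k\to0$, the limit of $\|y_k-x^*\|$ is zero. Thus $x_k\to x^*$.

By convexity, $\Delta_k\le\|g_k\|\|x_k-z\|$. With (5.11) this yields
$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^2}\ge\frac c{\|x_k-z\|^2}.$$
Choosing $z$ nearest to $x_0$ and summing gives $\Delta_k\le CR_0^2/k$. Choosing $z=x^*$ makes the right side tend to infinity, so $k\Delta_k\to0$.

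The assertions on $g_k$ follow from (5.17). Those on $f(p^a(x_k,\varepsilon_k))$ follow from $f(p^a(x_k,\varepsilon_k))\le F_k+\varepsilon_k$ and $\varepsilon_k\le C\ell_k^2\le C\Delta_k$.

(iii) The points $p_k=p(x_k)=x_k-\lambda g_k$ tend to $x^*$, and $g_k\in\partial f(p_k)$. For large $k$,
$$\frac\mu2\operatorname{dist}(p_k,X^*)^2\le f(p_k)-f^*\le\|g_k\|\operatorname{dist}(p_k,X^*).$$
Therefore
$$\Delta_k=f(p_k)-f^*+\frac\lambda2\|g_k\|^2\le\Big(\frac2\mu+\frac\lambda2\Big)\|g_k\|^2.$$
By (5.11), there is $\vartheta\in(0,1)$ with $\Delta_{k+1}\le\vartheta\Delta_k$ for large $k$. Finally, $\|x_k-x^*\|\le\sum_{i\ge k}t_i\le C\sum_{i\ge k}\sqrt{\Delta_i}$. □

The next example shows that the orders in (5.16) are sharp for this method.

**Example 5.6** Fix $k\ge1$ and $R_0>0$. On $R$, take $x_0=R_0$ and $f(x)=\eta|x|$, where $\eta=R_0/(8Bk+2\lambda)$. Under Assumption A, $t_i\le4B|g_i|\le4B\eta$. Hence $x_k\ge R_0/2+\lambda\eta$. For $x\ge\lambda\eta$ we have $F(x)=\eta x-\lambda\eta^2/2$, so
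$$|g_k|=\frac{R_0}{8Bk+2\lambda},\qquad F_k-f^*\ge\frac{R_0^2}{16Bk+4\lambda}.$$

The last example shows that the hypotheses of [11] give no bound on the number of iterations, even when $f$, $x_0$ and $\{\varepsilon_k\}$ are all fixed.

**Example 5.7** Let $f(x)=\|x\|_\infty$ on $R^2$, $\lambda=1$ and $x_0=(4,0)$. On the closed unit ball $U$ about $x_0$, the gradient of $F$ is $\bar g=(1,0)$. Take $\varepsilon_0=2$, $\varepsilon_1=1$, and strictly decreasing later tolerances with $B\sum_{k\ge2}\delta_k\le1/2$.

For $x\in U$ and small $h$, the choice $p^a=x-h$ gives $F^a=F(x)+\|h-\bar g\|^2/2\le F(x)+1$. So $h_0$ and $h_1$ may be any sufficiently short vectors. Choose them of length $\eta$, at an angle $\pi/4$ to each other. Then $\|d_0\|+\|d_1\|=O(\eta)$, and $d_1$ is not parallel to $h_1$. Rotate the pair so that $d_1\perp\bar g$; then $\langle h_1,\bar g\rangle\neq0$. Let all evaluations with tolerance $\varepsilon_k$, $k\ge2$, be exact.

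We have $r_2=0$, and $q_2=\chi_2>0$ does not depend on $\eta$. Thus $W_2=\chi_2\|u_1\|\ge\chi_2/\eta$. For $k\ge3$, as long as the iterates stay in $U$, we have $\chi_k=r_k=1$ and $W_k=W_{k-1}/3$. By (3.7),
$$t_k\le B(3^{k-2}\eta/\chi_2+\delta_k)$$
for these $k$ and for $k=2$. Given any $N$, a small enough $\eta$ therefore keeps $x_0,\dots,x_N$ in $U$. Then $\|g_k\|=1$ for all $k\le N$.

## 6 Concluding remarks

With summable tolerances, the SVFR type method generates a minimizing sequence for the regularization of any convex function. Under Assumption A it also satisfies a uniform angle condition without restarts. If a minimizer exists as well, the iterates converge, and the function gap and the last gradient are $o(1/k)$.

Our constants do not depend on $f$ or on the dimension, but the proofs make them large, and we have not tried to optimize them. The bounds count outer iterations and do not include the work of the line search or of solving (1.2). We leave open whether the iterates always converge when a minimizer exists and only $\sum\sqrt{\varepsilon_k}<\infty$ is required.

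## References

[1] H. H. Bauschke and P. L. Combettes, "Convex Analysis and Monotone Operator Theory in Hilbert Spaces," 2nd ed., Springer, Cham, 2017. (General background on the Moreau-Yosida regularization and on the quasi-Fejér argument applied to (5.18).)

[2] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[3] M. Fukushima and L. Qi, "A globally and superlinearly convergent algorithm for nonsmooth convex minimization," SIAM Journal on Optimization, vol. 6, pp. 1106-1120, 1996.

[4] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, "Global convergence of the heavy-ball method for convex optimization," Proceedings of the European Control Conference, pp. 310-315, 2015.

[5] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," SIAM Journal on Control and Optimization, vol. 29, pp. 403-419, 1991.

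[6] O. Güler, "New proximal point algorithms for convex minimization," SIAM Journal on Optimization, vol. 2, pp. 649-664, 1992.

[7] J.-B. Hiriart-Urruty and C. Lemaréchal, "Convex Analysis and Minimization Algorithms," Springer, Berlin, 1993.

[8] Yu. Nesterov, "Introductory Lectures on Convex Optimization," Kluwer, Boston, 2004.

[9] Jauny and G. Kumar, "A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems," arXiv:2608.11689, 2026.

[10] S. Karimi and S. Vavasis, "Nonlinear conjugate gradient for smooth convex functions," arXiv:2111.11613, 2021.

[11] Q. Li, "A spectral-type conjugate gradient method for nonsmooth convex minimization," Advanced Modeling and Optimization, vol. 14, no. 1, 2012.

[12] A. Lu, H. Liu, X. Zheng and W. Cong, "A variant spectral-type FR conjugate gradient method and its global convergence," Applied Mathematics and Computation, vol. 217, 2011.

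[13] H. Mohammad, M. S. Muhammad, K. Mohammed and H. Choi, "A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration," arXiv:2612.02940, 2026.

[14] M. J. D. Powell, "Restart procedures for the conjugate gradient method," Mathematical Programming, vol. 12, pp. 241-254, 1977.

[15] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," SIAM Journal on Control and Optimization, vol. 14, pp. 877-898, 1976.

[16] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," Proceedings of the 30th International Conference on Machine Learning, pp. 71-79, 2013.

[17] T. G. Woldu, H. Zhang, X. Zhang and Y. H. Fissuh, "A modified nonlinear conjugate gradient algorithm for large-scale nonsmooth convex optimization," Journal of Optimization Theory and Applications, vol. 185, pp. 223-238, 2020.

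[18] G. Yuan, Z. Wei and G. Li, "A modified Polak-Ribière-Polyak conjugate gradient algorithm for nonsmooth convex programs," Journal of Computational and Applied Mathematics, vol. 255, pp. 86-96, 2014.

[19] W. Zhou, "A globally and R-linearly convergent hybrid HS and PRP method and its inexact version with applications," Ukrainian Mathematical Journal, vol. 67, 2015.
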